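\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Complexity of Empirical Risk Minimization under\\ Heavy-Tailed Smoothness and Unknown Sampling Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Importance sampling protects finite-sum optimization against heavy-tailed data, but its guarantees require the smoothness constant $L_i$ of each of the $N$ losses. We ask whether an algorithm can learn these constants as it runs and keep the same guarantees. We show that it cannot, and we determine the price. For convex losses, let $s_i=\sqrt{L_iR^2/(N\eps)}$, where $R$ bounds the distance to a minimizer and $\eps$ is the accuracy. Up to logarithmic factors, the optimal number of gradient queries is $N(1+H)+\sum_is_i$, where $H$ is the h-index of $(s_i)$. With known constants, $N+\sum_is_i$ queries suffice, so the price is $H$ passes over the data. For nonconvex losses whose constants have $\p$-th empirical moment at most $L^{\p}$, with $\p\in[1,2]$, let $T=L\Delta/\eps^2$, where $\Delta$ is the initial gap. We find an $\eps$-stationary point with $O(N+\sqrt NT+N^{2/(1+\p)}T^{\p/(1+\p)})$ queries. This is optimal up to a constant for $T\le N^{(3-\p)/2}$, and for larger $T$ it equals the rate of importance sampling with known constants. The lower bounds hold for all randomized algorithms.
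\end{abstract}

\section{Introduction}
Variance-reduced methods \citep{svrg,sag} are standard tools for minimizing an average of $N$ smooth losses. With uniform index sampling, their guarantees involve the largest smoothness constant or the root mean square of the constants. Sampling each index with probability proportional to its constant replaces these quantities by the mean \citep{xiao,katyusha,horvath}.

This replacement matters most for heavy-tailed data. \citet{oowada} analyze Adam by separating the population distribution from the index-sampling distribution. They observe that a finite dataset hides a heavy tail without removing it. An empirical $\p$-th moment can stay bounded as $N$ grows, while the empirical second moment exceeds its natural scale by up to $N^{2/\p-1}$. They also avoid second moments altogether by using a H\"older descent inequality whose remainder has order at most $\p$.

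We apply their observation on finite datasets to the smoothness constants rather than to the gradient noise. If the constants have only a bounded mean, the usual guarantees for uniform sampling are no better than those of full-gradient methods. Importance sampling repairs this, but it must be told which examples have large constants. For a linear model this can be read from the features. For a general loss it cannot, and an example may look harmless until the iterates reach the region where it is curved. This raises the question that we address: \emph{how many queries are needed when the sampling weights must be learned during the optimization?}

\subsection{Related Works and Contributions}
\begin{table}[t]
\footnotesize\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
Reference & \textbf{Losses} & \textbf{Needs each $L_i$} & \textbf{Queries}\\ \hline
\citet{tyurin} & Nonconvex & Yes & $O(N+\sqrt N\,T)$\\ \hline
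\citet{page} & Nonconvex & No & $O(N+N^{1/\p}T)$\\ \hline
Theorem \ref{thm:nc}-(i) & Nonconvex & No & $O(N+\sqrt N\,T+N^{\frac2{1+\p}}T^{\frac{\p}{1+\p}})$\\ \hline
Theorem \ref{thm:nc}-(ii) & Nonconvex & No & $\Omega(N+\min\{N^2,N^{\frac2{1+\p}}T^{\frac{\p}{1+\p}}\})$\\ \hline
\citet{katyusha} & Convex & Yes & $\tilde O(N+\sqrt{N\kappa})$\\ \hline
\citet{liu} & Convex & No & $\tilde O(N+\sqrt{N^{1+1/\p}\kappa})$\\ \hline
Corollary \ref{cor:cvx} & Convex & No & $\tilde\Theta(N+\sqrt{N\kappa}+N^{\frac{2+\p}{1+2\p}}\kappa^{\frac{\p}{1+2\p}})$\\ \hline
\end{tabular}
\caption{Bounds under $N^{-1}\sum_iL_i^{\p}\le L^{\p}$ with $\p\in[1,2]$, where $T=L\Delta/\eps^2$ and $\kappa=LR^2/\eps$. Earlier results are translated into this condition by Proposition \ref{prop:basic}.}\label{tab}
\end{table}

\textbf{Sampling with known constants.} Table \ref{tab} lists the relevant rates. For convex losses, \citet{jst} sharpen the dependence on the mean of the $L_i$ to a dependence on the mean of the $\sqrt{L_i}$. After regularization, their method needs $\tilde O(N+\sum_is_i)$ queries. The lower bounds of \citet{ws}, \citet{spider} and \citet{zhougu} assume a common smoothness bound or a mean-square bound. They do not separate algorithms that know the individual constants from those that do not.

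\textbf{Sampling with unknown constants.} \citet{sag} estimate the $L_i$ on the fly and sample according to the estimates, as a heuristic. \citet{namkoong} and \citet{borsos} treat the choice of the sampling distribution as a bandit problem. The closest work is \citet{zhao}, who learn the distribution inside variance-reduced methods precisely because the $L_i$ are hard to obtain. These online-learning guarantees are expressed through the regret of the sampler. Adaptive step sizes \citep{liu,kavis} remove the need to know a common smoothness bound, but their rates still depend on that bound. To our knowledge, it has remained open whether the worst-case rates of importance sampling can be attained without the constants.

\textbf{Contributions.} We answer this question negatively and give optimal algorithms.
\begin{enumerate}
\item Nonconvex losses. Learning the weights improves the best known rate polynomially for every $\p<2$ (Theorem \ref{thm:nc}). Our bound has one term more than that of importance sampling, and this term is necessary whenever it dominates.
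\item Convex losses. For every list of constants, the price of not knowing which loss has which constant is $N$ times an h-index, up to logarithmic factors (Theorem \ref{thm:cvx}). One algorithm attains this bound for all lists, with no information on smoothness.
\end{enumerate}

\section{Preliminary and Heavy-Tailed Smoothness}
Norms are Euclidean, and a function is $L$-smooth if its gradient is $L$-Lipschitz. The notations $O$, $\Omega$ and $\Theta$ hide absolute constants, and a tilde also hides logarithmic factors. For $N\ge2$, we consider the empirical risk minimization problem
\[
\text{minimize } f(x):=\frac1N\sum_{i=1}^Nf_i(x)\quad\text{subject to }x\in\mathbb R^d.
\]
A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. We use the following conditions.
\begin{condition}\leavevmode
\begin{enumerate}[label=(C\arabic*)]
\item\label{c:sm} Each $f_i$ is $L_i$-smooth.
\item\label{c:mom} For given $\p\ge1$ and $L>0$, we have $N^{-1}\sum_iL_i^{\p}\le L^{\p}$.
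\item\label{c:gap} $f(0)-\inf f\le\Delta$.
\item\label{c:cvx} Each $f_i$ is convex, and $f$ has a minimizer of norm at most $R$.
\end{enumerate}
\end{condition}
Under \ref{c:gap} the goal is $\|\nabla f(\hat x)\|\le\eps$. Under \ref{c:cvx} it is $f(\hat x)-\min f\le\eps$. An algorithm is \emph{blind} if it is not given the map $i\mapsto L_i$. It may know every other parameter, use randomness, and query arbitrary points. The \emph{blind complexity} of a class is the least $Q$ such that, in every dimension, some blind algorithm with at most $Q$ queries succeeds on each instance with probability at least $2/3$. By Markov's inequality, bounds on the expected error and the expected cost give the same bound on $Q$ up to constants.

\begin{proposition}\label{prop:basic}\leavevmode
\begin{enumerate}[label=(P\arabic*)]
\item\label{p:pop} If the $L_i$ are drawn from a population with $\E[L_i^{\p}]\le\ell^{\p}$, then \ref{c:mom} holds with $L=\ell\delta^{-1/\p}$ with probability at least $1-\delta$.
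\item\label{p:norm} Under \ref{c:mom} with $\p\le2$, the mean, the root mean square and the maximum of the $L_i$ are at most $L$, $N^{1/\p-1/2}L$ and $N^{1/\p}L$, respectively.
\item\label{p:vbe} If $\p\in[1,2]$, $v\in\mathbb R^d$ and $\E Z=0$, then $\E\|v+Z\|^{\p}\le\|v\|^{\p}+2\E\|Z\|^{\p}$.
\end{enumerate}
\end{proposition}
Property \ref{p:pop} is Markov's inequality. Property \ref{p:norm} is the comparison of $\ell^{\p}$ norms used by \citet{oowada}, and its last two bounds are attained when only one $L_i$ is nonzero. Thus $L$ can be chosen independently of $N$, whereas the constants that govern uniform sampling cannot.

Property \ref{p:vbe} is the vector form of the inequality of \citet{vbe}. For $\p=1$ it follows from the triangle inequality. For $\p>1$, the gradient of $\|\cdot\|^{\p}/\p$ is $(\p-1)$-H\"older with constant $2^{2-\p}$ \citep{rodomanov}. Hence the first-order expansion of $\|v+Z\|^{\p}$ at $v$ has remainder at most $2^{2-\p}\|Z\|^{\p}$, and its linear term has mean zero.

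\section{Analysis for Nonconvex Losses Under a Bounded $\p$-th Moment}
Algorithm \ref{alg:nc} uses the estimator of PAGE \citep{page} and the normalized steps of SPIDER \citep{spider}. Its occasional full passes also record how fast each gradient changes, and these records are the sampling weights. The proof of Theorem \ref{thm:nc} is in Appendix \ref{app:nc}.

\begin{algorithm}[ht]
\caption{Variance reduction with learned weights}\label{alg:nc}
\begin{algorithmic}
\REQUIRE step length $\eta$, horizon $K$, refresh probability $q$, batch size $b$, constant $L$
\STATE $x_1\gets0$, $g_1\gets\nabla f(0)$, and $w_i\gets L$ for all $i$
\FOR{$k=1,\dots,K$}
\STATE $x_{k+1}\gets x_k-\eta g_k/\|g_k\|$ (use any unit direction if $g_k=0$)
\STATE Write $d_{k,i}=\nabla f_i(x_{k+1})-\nabla f_i(x_k)$ and $\pi_i=w_i/\sum_jw_j$
\IF{an independent coin with bias $q$ shows heads}
\STATE $g_{k+1}\gets\nabla f(x_{k+1})$, and $w_i\gets\max\{w_i,\|d_{k,i}\|/\eta\}$ for all $i$
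\ELSE
\STATE Draw $\iota_1,\dots,\iota_b$ independently from $\pi$, and set $g_{k+1}\gets g_k+\frac1b\sum_{j=1}^b d_{k,\iota_j}/(N\pi_{\iota_j})$
\ENDIF
\ENDFOR
\RETURN $\hat x$ drawn uniformly from $x_1,\dots,x_K$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:nc}
Let $\p\in[1,2]$ and $T:=L\Delta/\eps^2\ge2$. For the class defined by \ref{c:sm}, \ref{c:mom} and \ref{c:gap}, the following hold.
\begin{enumerate}[label=1-(\roman*)]
\item\label{t:ncu} Set $\eta=\eps/(146L)$, $K=\lceil292T\rceil$, $q=\max\{N^{-1/2},(N^{\p-1}K)^{-1/(1+\p)}\}$ and $b=\lceil qN\rceil$. Then Algorithm \ref{alg:nc} satisfies $\E\|\nabla f(\hat x)\|\le\eps$, and its expected number of queries is
\[
O\Big(N+\sqrt N\,T+N^{\frac2{1+\p}}T^{\frac{\p}{1+\p}}\Big).
\]
\item\label{t:ncl} The blind complexity is $\Omega\big(N+\min\{N^2,N^{\frac2{1+\p}}T^{\frac{\p}{1+\p}}\}\big)$.
\end{enumerate}
\end{theorem}
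The upper bound splits the estimation error in two. Indices with roughly correct weights contribute bounded noise. Indices with weights that are too small contribute heavy-tailed noise, which we measure only in the $\p$-th moment. Each full pass corrects the weights of the latter indices, so \ref{c:mom} limits their total contribution over the entire run.

The inequality $\sqrt NT\le N^{2/(1+\p)}T^{\p/(1+\p)}$ is equivalent to $T\le N^{(3-\p)/2}$, and in this range its right-hand side is at most $N^2$. This gives the following corollary.
\begin{corollary}
In the setting of Theorem \ref{thm:nc}, the blind complexity is
\[
\begin{cases}
\Theta\big(N+N^{\frac2{1+\p}}T^{\frac{\p}{1+\p}}\big)&\text{if } T\le N^{(3-\p)/2},\\[2pt]
O(\sqrt N\,T)&\text{if } T\ge N^{(3-\p)/2}.
\end{cases}
\]
\end{corollary}
For example, let $T=\sqrt N$. Importance sampling with known constants needs $O(1)$ passes over the data. The optimal blind method needs $\Theta(N^{(2-\p)/(2+2\p)})$ passes, a positive power of $N$ exactly when $\p<2$. In the second range of the corollary, Algorithm \ref{alg:nc} attains the rate of importance sampling. We do not prove a matching lower bound in that range.

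\section{Analysis for Convex Losses}
\subsection{Arbitrary Smoothness Constants}
Here we need no moment condition. Let $s_i:=\sqrt{L_iR^2/(N\eps)}$, and let $s_{(1)}\ge\dots\ge s_{(N)}$ be these numbers in decreasing order. Their h-index \citep{hirsch} is
\[
H:=\max\{k:\ s_{(k)}\ge k\},\qquad\text{with }H:=0\text{ if }s_{(1)}<1.
\]
Algorithm \ref{alg:cvx} is an accelerated proximal point method \citep{ms} with a randomized inner solver, as in \citet{catalyst}. It works with rescaled losses $\phi_i$, their sum $F$, and guesses $w_i\ge1$ for their smoothness constants. A \emph{witness} against index $i$ is a pair of points $z,z'$ with
\begin{equation}\label{eq:wit}
\|\nabla\phi_i(z)-\nabla\phi_i(z')\|^2>w_i\ip{\nabla\phi_i(z)-\nabla\phi_i(z')}{z-z'}.
\end{equation}
Gradients of smooth convex functions are cocoercive, so a witness proves that $\phi_i$ is not $w_i$-smooth. A point $x$ is \emph{acceptable} at a center $v$ if
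\begin{equation}\label{eq:acc}
\|\nabla F(x)+x-v\|\le\|x-v\|.
\end{equation}
The routine \textsc{Solve}, constructed in Lemma \ref{lem:solve}, returns an acceptable point or a witness. Its cost depends only on the guesses, however wrong they are.

\begin{algorithm}[ht]
\caption{Acceleration with learned weights}\label{alg:cvx}
\begin{algorithmic}
\REQUIRE radius $R$, accuracy $\eps$
\FOR{phase $t=1,2,4,\dots$}
\STATE $\phi_i\gets R^2f_i/(N\eps t^2)$, $F\gets\sum_i\phi_i$, $w_i\gets1$ for all $i$, and $x_0,m_0\gets0$
\FOR{$k=1,\dots,2t$}
\STATE $v\gets((k-1)x_{k-1}+2m_{k-1})/(k+1)$
\STATE Call \textsc{Solve}$(v,w)$ until it returns an acceptable point $x_k$. After a witness against $i$, double $w_i$. As soon as more than $t$ distinct weights have been doubled, go to the next phase.
\STATE $m_k\gets m_{k-1}-(k/2)\nabla F(x_k)$
\ENDFOR
\RETURN $x_{2t}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

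\begin{theorem}\label{thm:cvx}
Under \ref{c:sm} and \ref{c:cvx}, the following hold.
\begin{enumerate}[label=2-(\roman*)]
\item\label{t:cu} Algorithm \ref{alg:cvx} almost surely returns a point with $f(\hat x)-\min f\le\eps$. With $\Lambda:=\log(N+\sum_is_i)$, its expected number of queries is
\[
O\Big(\Big(N(1+H)+\sum_{i=1}^Ns_i\Big)\Lambda^5\Big).
\]
\item\label{t:cl} Fix any list of positive constants with $s_{(1)}\ge4$. Consider the instances whose constants are a permutation of this list. Even if the list is known, the blind complexity is
\[
\Omega\Big(N(1+H)+\frac1{\log N}\sum_{i=1}^Ns_i\Big).
\]
\end{enumerate}
\end{theorem}
The proofs of Theorem \ref{thm:cvx} and Corollary \ref{cor:cvx} are in Appendix \ref{app:cvx}. If $s_{(1)}<4$, the upper bound is already $\tilde O(N)$. The h-index comes from a trade-off. Treating all losses with $s_i\le t$ alike costs about $t$ passes, and finding each remaining loss costs about one pass. The total $t+\#\{i:s_i>t\}$ is minimized, up to a constant, at $t=1+H$. The lower bound shows that these discoveries cannot be combined, because each curved loss can stay invisible until the previous one has been found.

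\subsection{The Bounded Moment Special Case}
\begin{corollary}\label{cor:cvx}
Let $\p\ge1$ and $\kappa:=LR^2/\eps\ge3$. Under \ref{c:sm}, \ref{c:mom} and \ref{c:cvx}, the blind complexity is
\[
\tilde\Theta\Big(N+\sqrt{N\kappa}+N^{\frac{2+\p}{1+2\p}}\kappa^{\frac{\p}{1+2\p}}\Big).
\]
\end{corollary}
For $\p=1$ this is $\tilde\Theta(N\kappa^{1/3}+\sqrt{N\kappa})$, compared with $N\sqrt\kappa$ for accelerated gradient descent. The last term in the corollary dominates exactly when $N^{1-1/\p}\le\kappa\le N^3$. At $\kappa=N$, known constants allow $\tilde O(1)$ passes, while the optimal blind method needs $\tilde\Theta(N^{1/(1+2\p)})$. Thus no finite moment makes adaptation free for convex losses, whereas two moments recover the importance sampling rate for nonconvex losses.

\section{Conclusion}
Heavy-tailed smoothness constants impose a cost that no adaptive sampling rule can remove. For convex losses we identified this cost for every list of constants, up to logarithmic factors. For nonconvex losses we identified it up to a constant throughout the range where it exceeds the importance sampling rate. Our results count oracle queries, and the lower bounds use high-dimensional instances. It remains to remove the logarithmic factors, to treat individual lists of constants in the nonconvex case, and to allow H\"older smooth losses.

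\appendix
\section{Proof of Theorem \ref{thm:nc}}\label{app:nc}
\begin{lemma}\label{lem:err}
Under \ref{c:sm} and \ref{c:mom} with $\p\in[1,2]$, the errors $e_k:=g_k-\nabla f(x_k)$ of Algorithm \ref{alg:nc} satisfy
\[
\frac1K\sum_{k=1}^K\E\|e_k\|\le\frac{4\eta L}{\sqrt{bq}}+\eta L\Big(\frac{32}{b^{\p-1}q^2K}\Big)^{1/\p}.
\]
\end{lemma}
\begin{proof}
Let $r_{k,i}:=\|d_{k,i}\|/\eta\le L_i$. At all times $L\le w_i\le\max\{L,L_i\}$. Hence $\sum_iw_i\le2NL$ and $N\pi_i\ge w_i/(2L)\ge1/2$. With the weights held at the start of step $k$, define
\[
B_k:=\{i:\ r_{k,i}>2w_i\},\qquad \nu_k:=\frac1N\sum_{i\in B_k}r_{k,i}^{\p}.
\]
Both are determined before the coin of step $k$ is tossed. On heads, $N^{-1}\sum_iw_i^{\p}$ increases by at least $(1-2^{-\p})\nu_k\ge\nu_k/2$. Its total increase is at most $N^{-1}\sum_iL_i^{\p}\le L^{\p}$. Therefore
\begin{equation}\label{eq:budget}
\sum_{k=1}^K\E\nu_k\le 2L^{\p}/q.
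\end{equation}

For $\iota\sim\pi$, write $d_{k,\iota}/(N\pi_\iota)=Z'+Z''$, where $Z'$ vanishes for $\iota\in B_k$ and $Z''$ vanishes for $\iota\notin B_k$. The conditional mean of $Z'+Z''$ is $\nabla f(x_{k+1})-\nabla f(x_k)$. Thus $e_k=e_k'+e_k''$, where both parts start at zero and are reset to zero on heads. On tails, they increase by the average of $b$ independent centered copies of $Z'$ and of $Z''$, respectively.

Since $\|Z'\|\le4\eta L$, we have $\E\|e'_{k+1}\|^2\le(1-q)(\E\|e'_k\|^2+16\eta^2L^2/b)$. By induction, $\E\|e_k'\|^2\le16\eta^2L^2/(bq)$.

Conditionally on the past,
\[
\E\|Z''\|^{\p}=\frac1N\sum_{i\in B_k}(N\pi_i)^{1-\p}(\eta r_{k,i})^{\p}\le2\eta^{\p}\nu_k,
\]
and centering increases this moment by a factor of at most $2^{\p}\le4$. Applying \ref{p:vbe} $b$ times gives
\[
\E\|e''_{k+1}\|^{\p}\le(1-q)\E\|e''_k\|^{\p}+16\eta^{\p}b^{1-\p}\E\nu_k.
\]
Summing and using \eqref{eq:budget}, we obtain $\sum_{k\le K}\E\|e_k''\|^{\p}\le32(\eta L)^{\p}b^{1-\p}/q^2$. Jensen's inequality, applied to each part, completes the proof.
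\end{proof}

\begin{proof}[Proof of \ref{t:ncu}]
The parameters satisfy $bq\ge Nq^2\ge1$ and $b^{\p-1}q^2K\ge N^{\p-1}q^{1+\p}K\ge1$. Hence the bound in Lemma \ref{lem:err} is at most $36\eta L$. By \ref{p:norm}, $f$ is $L$-smooth, so
\[
f(x_{k+1})\le f(x_k)-\eta\|g_k\|+\eta\|e_k\|+\tfrac12L\eta^2\le f(x_k)-\eta\|\nabla f(x_k)\|+2\eta\|e_k\|+\tfrac12L\eta^2.
\]
Summing yields $\E\|\nabla f(\hat x)\|\le\Delta/(\eta K)+73\eta L\le\eps$. A step costs $2N$ queries on heads and $2b\le4qN$ on tails. The expected total is at most $N+6qNK$, which is the stated bound.
\end{proof}

All our lower bounds use the next lemma. Chains in random directions with flat regions are due to \citet{ws} and \citet{carmon}, and the progress count follows \citet{arjevani}. We assign each link to a random loss, which then looks like every other loss until that link is reached.

\begin{lemma}\label{lem:hide}
Fix $m\in\mathbb N$, $n\ge1$ and $\delta\in(0,1]$. Let $\theta_1,\dots,\theta_m$ be a uniformly random orthonormal system in $\mathbb R^d$. Say that $x$ \emph{misses} $\theta_j$ if $|\ip{\theta_j}x|\le\delta\|x\|/2$. Independently of the $\theta_j$, draw owners $o_1,\dots,o_m\in\{1,\dots,N\}$ such that each, given its predecessors, is uniform on a set of at least $n$ indices. Let
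\[
f_i/N=\ell_0+\sum_{j\ge1:\,o_j=i}\ell_j,
\]
where $\ell_0$ is a fixed function and the link $\ell_j$ is determined by $\theta_1,\dots,\theta_j$. Suppose that, for $j\ge2$, both $\ell_j$ and $\nabla\ell_j$ vanish at every point that misses $\theta_{j-1}$ and $\theta_j$. If $d$ is large enough in terms of $m,n,\delta$, then the output of any algorithm with at most $mn/16$ queries misses $\theta_m$ with probability at least $2/3$.
\end{lemma}
\begin{proof}
Run the algorithm against a simulated oracle with a counter $c$, initially $0$. On a query $(i,x)$, the oracle first increases $c$ by one if $c<m$ and $i=o_{c+1}$. It then answers using only $\ell_0$ and the links $\ell_j$ with $j\le c$.

While $c<j$, the run is determined by the random seed, the owners and $\theta_1,\dots,\theta_{j-1}$. Given these, $\theta_j$ is uniform on the unit sphere of a subspace of dimension at least $d-m+1$. By Chebyshev's inequality, the probability that a given query or the output is produced while $c<j$ and does not miss $\theta_j$ is at most $4/(\delta^2(d-m+1))$. For large $d$, a union bound shows that none of these events occurs with probability at least $11/12$.

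In that case, at a query made with counter $c$, all links beyond $c+1$ vanish together with their gradients. Link $c+1$ enters the true answer exactly when it enters the simulated one. Hence the true and simulated runs coincide.

Call stage $j\in\{0,\dots,m-1\}$ short if the counter reaches $j$ and then leaves $j$ within $n/8$ queries. Given the seed, the directions and $o_1,\dots,o_j$, the indices tried in stage $j$ follow a fixed sequence until $o_{j+1}$ is hit. So each stage is short with probability at most $1/8$. To reach $c=m$ within $mn/16$ queries, at least $m/2$ stages must be short. By Markov's inequality, this has probability at most $1/4$. Since $1/4+1/12=1/3$, the lemma follows.
\end{proof}
Below, missing $\theta_m$ always implies failure. By averaging, each algorithm then fails with probability at least $2/3$ on some fixed instance.

\begin{proof}[Proof of \ref{t:ncl}]
We first prove the bound $\Omega(N)$. Apply Lemma \ref{lem:hide} with $m=1$, $n=N$, $\delta=1$ and
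\begin{equation}\label{eq:quad}
\ell_0(x)=L\|x\|^2/(2N),\qquad \ell_1(x)=-L\varrho\ip{\theta_1}x.
\end{equation}
All losses are $L$-smooth, and $f(x)-\min f=L\|x-\varrho\theta_1\|^2/2$. If $x$ misses $\theta_1$, then $\|x-\varrho\theta_1\|^2\ge3\varrho^2/4$. For $\varrho=2\eps/L$, the initial gap is $2\eps^2/L\le\Delta$, and every such $x$ has $\|\nabla f(x)\|>\eps$.

For the main term we adapt the chain of \citet{carmon}. Fix nondecreasing $C^\infty$ functions $\Psi,\Phi\ge0$ with compactly supported derivatives, such that $\Psi=0$ on $(-\infty,0]$, $\Psi=1$ on $[1,\infty)$, and $\Phi'\ge4$ on $[-3,1]$. Put
\[
\omega(x)=\delta\sqrt{1+\|x\|^2},\qquad y_0=1,\qquad y_j=\ip{\theta_j}x-\omega(x),
\]
\[
\bar\ell_j(x)=-\Psi(y_{j-1})\Phi(y_j)+\tfrac12\|x\|^2\,\mathbf 1_{\{j=1\}},\qquad \bar f=\sum_{j=1}^m\bar\ell_j.
\]
If $x$ misses $\theta_{j-1}$, then $y_{j-1}<0$, so the links vanish as Lemma \ref{lem:hide} requires. The gradient and Hessian of $\omega$ have norm at most $\delta$. Hence there is an absolute constant $C\ge1$ such that each link is $C$-smooth, $\bar f(0)-\inf\bar f\le Cm$, and
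\[
\nabla\bar f(x)=x-\sum_{j=1}^mc_j(\theta_j-\nabla\omega(x))\quad\text{with}\quad 0\le\Psi(y_{j-1})\Phi'(y_j)\le c_j\le C.
\]

We claim that $\|\nabla\bar f(x)\|\ge2$ whenever $x$ misses $\theta_m$. This is clear if $\|x\|\ge2Cm+2$. Otherwise $\omega(x)+Cm\delta\le1$, provided $\delta$ is small in terms of $m$. Since $y_m<0$, there is a first $j$ with $y_j<1$. Then $\Psi(y_{j-1})=1$, and
\[
\ip{\nabla\bar f(x)}{\theta_j}\le y_j+1-\Phi'(y_j)\le-2,
\]
both for $y_j\in[-3,1)$ and for $y_j<-3$. This proves the claim.

Now let $m\le\lceil N/2\rceil$ and draw the owners without replacement, so that $n=N/2$ is valid. Set
\[
a=LN^{1/\p-1}m^{-1/\p},\qquad\ell_0=0,\qquad\ell_j(x)=\frac{C\eps^2}a\,\bar\ell_j\Big(\frac{ax}{C\eps}\Big).
\]
Then $m$ losses are $L(N/m)^{1/\p}$-smooth and the others vanish, so \ref{c:mom} holds. A point that misses $\theta_m$ has $\|\nabla f\|\ge2\eps$. The initial gap is at most $C^2m\eps^2/a$, which is at most $\Delta$ when
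\[
m\le m_*:=(T/C^2)^{\frac{\p}{1+\p}}N^{\frac{1-\p}{1+\p}}.
\]
If $m_*\ge1$, take $m=\min\{\lfloor m_*\rfloor,\lceil N/2\rceil\}$. Lemma \ref{lem:hide} gives the lower bound $Nm/32$, as claimed. If $m_*<1$, the claim follows from the bound $\Omega(N)$.
\end{proof}

\section{Proof of Theorem \ref{thm:cvx}}\label{app:cvx}
We begin with a solver for known constants. It is a primal-dual method of the type in \citet{lanzhou} and \citet{jst}. We include the analysis because we need inexact gradients.

Let $\psi_i$ be convex and $\sigma_i^2$-smooth, with $\sigma_i\ge1$. Put $S=\sum_i\sigma_i\ge N$, $\pi_i=\sigma_i/S$ and $\gamma=1/(2S)$. Let $x_*$ minimize $\sum_i\psi_i(x)+\frac12\|x-v\|^2$. Start from $x=u_1=\dots=u_N=x^\circ$. A step draws $i\sim\pi$ and sets
\begin{equation}\label{eq:pd}
y=\frac{x+\gamma v-\gamma\sum_j\nabla\psi_j(u_j)}{1+\gamma},\qquad u_i^+=\frac{y+\sigma_iu_i}{1+\sigma_i},\qquad x^+=y-\frac\gamma{\pi_i}\big(\nabla\psi_i(u_i^+)-\nabla\psi_i(u_i)\big).
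\end{equation}
The other $u_j$ are unchanged. Gradients are stored, so $k$ steps need $N+k$ of them.

\begin{lemma}\label{lem:pd}
Suppose that every gradient in \eqref{eq:pd} is replaced by an arbitrary vector within distance $\zeta$ of it. After $k$ steps,
\[
(\E\|x-x_*\|^2)^{1/2}\le2Se^{-k/(6S)}\|x^\circ-x_*\|+18S\zeta.
\]
Each point $u$ at which a gradient is requested satisfies $\E\|u-x_*\|=O\big((k+1)S(\|x^\circ-x_*\|+\zeta)\big)$.
\end{lemma}
\begin{proof}
Translate so that $x_*=0$, which gives $\sum_i\nabla\psi_i(0)=v$. Define
\[
D_i(u)=\psi_i(u)-\psi_i(0)-\ip{\nabla\psi_i(0)}u,\qquad V=(1+\gamma)\|x\|^2+\sum_i(1+1/\sigma_i)D_i(u_i).
\]
Consider an exact step. For every $i$, let $u_i^+$ be the point obtained if $i$ is drawn, and let $d_i=\nabla D_i(u_i^+)-\nabla D_i(u_i)$. Since $x=y+\gamma(y+\sum_i\nabla D_i(u_i))$,
\[
\|x\|^2\ge(1+2\gamma)\|y\|^2+2\gamma\sum_i\ip y{\nabla D_i(u_i)}.
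\]
Let $W=\gamma^2\sum_i\|d_i\|^2/\pi_i=\frac\gamma2\sum_i\|d_i\|^2/\sigma_i$. Then
\[
\E\|x^+\|^2=\|y\|^2-2\gamma\sum_i\ip y{d_i}+W\qquad\text{and}\qquad\E\|x^+\|^2\le2\|y\|^2+2W.
\]
Add the first relation to $\gamma$ times the second and use $1+2\gamma\le2$. This gives
\begin{equation}\label{eq:primal}
(1+\gamma)\E\|x^+\|^2\le\|x\|^2-2\gamma\sum_i\Big(\ip y{\nabla D_i(u_i^+)}-\frac{\|d_i\|^2}{2\sigma_i}\Big).
\end{equation}
Smoothness and convexity give
\[
D_i(u_i^+)-D_i(u_i)\le\ip{\nabla D_i(u_i^+)}{u_i^+-u_i}-\frac{\|d_i\|^2}{2\sigma_i^2},\qquad D_i(u_i^+)\le\ip{\nabla D_i(u_i^+)}{u_i^+}.
\]
Since $\sigma_i(u_i^+-u_i)=y-u_i^+$, it follows that
\begin{equation}\label{eq:dual}
(1+\sigma_i)D_i(u_i^+)-\sigma_iD_i(u_i)\le\ip y{\nabla D_i(u_i^+)}-\frac{\|d_i\|^2}{2\sigma_i}.
\end{equation}
We have $\pi_i(1+1/\sigma_i)=2\gamma(1+\sigma_i)$. Therefore \eqref{eq:primal} and \eqref{eq:dual} yield
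\[
\E V^+\le V-\gamma\|x\|^2-2\gamma\sum_iD_i(u_i)\le\Big(1-\frac1{3S}\Big)V.
\]

Next compare an inexact step with the exact step from the same state and with the same index. The points $y$, $u_i^+$ and $x^+$ move by at most $\zeta/2$, $\zeta/(2\sigma_i)$ and $7\zeta/4$, respectively. Since $\|\nabla D_i\|^2\le2\sigma_i^2D_i$, the function $\sqrt{D_i}$ is $(\sigma_i/\sqrt2)$-Lipschitz. Hence $\sqrt{V^+}$ changes by at most $3\zeta$. By Minkowski's inequality,
\[
(\E V_{k+1})^{1/2}\le\Big(1-\frac1{6S}\Big)(\E V_k)^{1/2}+3\zeta.
\]
Together with $V_0\le(2+S^2)\|x^\circ\|^2$, this proves the first claim.

Finally, $\|y\|\le\|x\|+\gamma\sum_i\|\nabla D_i(u_i)\|+\zeta\le2\sqrt V+\zeta$. Every requested point is a convex combination of $x^\circ$ and at most $k$ such points $y$. Bounding its norm by the sum of their norms proves the second claim.
\end{proof}

We cannot apply Lemma \ref{lem:pd} to the $\phi_i$ with guessed constants, because a guess may be wrong at points where that loss is never sampled. We apply it instead to Moreau envelopes, for which the guesses are correct by construction. The method of multipliers \citep{rock} then removes the smoothing error.

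\begin{lemma}\label{lem:solve}
Let the $\phi_i$ be convex and differentiable, let $w_i\ge1$, and put $\sigma_i=\sqrt{2w_i}$ and $S=\sum_i\sigma_i$. There is a procedure \textsc{Solve}$(v,w)$ that returns a witness \eqref{eq:wit} or an acceptable point \eqref{eq:acc}, using $O(S\log^3S)$ queries in expectation.
\end{lemma}
\begin{proof}
To \emph{test} a pair means to check \eqref{eq:wit} and to stop with that witness if it holds. A pair that passes satisfies $\|\nabla\phi_i(z)-\nabla\phi_i(z')\|\le w_i\|z-z'\|$. For a tuple $\mathbf z=(z_1,\dots,z_N)$ of points, define
\[
X(\mathbf z)=v-\sum_i\nabla\phi_i(z_i),\qquad\mathcal E(\mathbf z)^2=\sum_i\sigma_i^2\|X(\mathbf z)-z_i\|^2,\qquad M_i(z)=z+\frac{\nabla\phi_i(z)-\nabla\phi_i(z_i)}{\sigma_i^2}.
\]
Write $\mathcal E=\mathcal E(\mathbf z)$. Call $\mathbf z'$ a \emph{successor} of $\mathbf z$ if $\|X(\mathbf z')-M_i(z_i')\|\le\mathcal E/(8S)$ for all $i$. This can be checked with $O(N)$ queries. If $\mathcal E=0$, then $\mathbf z$ is its own successor.

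\emph{Step 1: a successor halves $\mathcal E$.} Test the pairs $(z_i,z_i')$. Put $d_i=\nabla\phi_i(z_i')-\nabla\phi_i(z_i)$, $\beta^2=\sum_i\|d_i\|^2/\sigma_i^2$ and $e_i=X(\mathbf z')-M_i(z_i')$. Then $X(\mathbf z')-z_i'=d_i/\sigma_i^2+e_i$ and $\sum_i\sigma_i^2\|e_i\|^2\le(\mathcal E/8)^2$. If all tests pass, the Cauchy--Schwarz inequality gives
\[
2\beta^2\le\sum_i\ip{d_i}{z_i'-z_i}=-\Big\|\sum_id_i\Big\|^2-\beta^2-\sum_i\ip{d_i}{e_i}+\sum_i\ip{d_i}{X(\mathbf z)-z_i}\le-\beta^2+\tfrac98\beta\mathcal E.
\]
Hence $\beta\le3\mathcal E/8$ and $\mathcal E(\mathbf z')\le\beta+\mathcal E/8\le\mathcal E/2$.

\emph{Step 2: computing a successor when $\mathcal E>0$.} Define
\[
\psi_i(x)=\min_z\Big\{\phi_i(z)+\ip{\nabla\phi_i(z_i)}{x-z}+\frac{\sigma_i^2}2\|x-z\|^2\Big\}.
\]
This is a Moreau envelope plus a linear function, so it is convex and $\sigma_i^2$-smooth. The optimality condition gives $\nabla\psi_i(M_i(z))=\nabla\phi_i(z)$ for every $z$.

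To approximate $\nabla\psi_i(u)$, start at $z=z_i$ and repeat $z^+=z-(M_i(z)-u)$, testing each pair $(z,z^+)$. Since $M_i(z^+)-u=(\nabla\phi_i(z^+)-\nabla\phi_i(z))/\sigma_i^2$, every passed test halves $\|M_i(z)-u\|$. Stop when this residual is at most $\zeta/\sigma_i^2$. Then $\|\nabla\phi_i(z)-\nabla\psi_i(u)\|\le\zeta$, and the number of queries used is
\begin{equation}\label{eq:cost}
O\big(\log(2+S^2\|u-z_i\|/\zeta)\big).
\end{equation}

Set $\tau=\mathcal E/(32S^3)$ and $\zeta=\tau/(72S)$. Run \eqref{eq:pd} on the $\psi_i$ from $x^\circ=X(\mathbf z)$ with these approximate gradients. If a witness interrupts the run, continue it with exact gradients for the purpose of analysis. Lemma \ref{lem:pd} then applies without any conditioning.

Since $\nabla\psi_i(z_i)=\nabla\phi_i(z_i)$, strong convexity gives
\[
\|x^\circ-x_*\|\le\Big\|\sum_i\big(\nabla\psi_i(x^\circ)-\nabla\psi_i(z_i)\big)\Big\|\le S\mathcal E.
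\]
So a fixed number $O(S\log S)$ of steps yields $\hat x$ with $\E\|\hat x-x_*\|^2\le\tau^2/4$. For each $i$, run the gradient approximation at $u=\hat x$, and let $z_i'$ be its last point.

With probability at least $3/4$ we have $\|\hat x-x_*\|\le\tau$. On this event, if no witness has appeared, then $\|M_i(z_i')-x_*\|\le2\tau$. Since $x_*=v-\sum_i\nabla\psi_i(x_*)$,
\[
\|X(\mathbf z')-x_*\|=\Big\|\sum_i\big(\nabla\psi_i(M_i(z_i'))-\nabla\psi_i(x_*)\big)\Big\|\le2S^2\tau.
\]
Thus $\|X(\mathbf z')-M_i(z_i')\|\le4S^2\tau=\mathcal E/(8S)$, and $\mathbf z'$ is a successor.

We repeat this trial until a successor or a witness is found, which takes at most $4/3$ trials on average. By Lemma \ref{lem:pd} and $\|x^\circ-z_i\|\le\mathcal E$, every requested point has $\E\|u-z_i\|\le S^{O(1)}\mathcal E$. By Jensen's inequality, \eqref{eq:cost} has expectation $O(\log S)$. Hence Step 2 costs $O(S\log^2S)$ queries in expectation.

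\emph{Step 3: acceptance.} Let $G=\|\nabla F(v)\|$. Start from $z_i=v$ for all $i$, so that $\mathcal E\le SG$. Take $\lceil\log_2(4S^4)\rceil$ successors in turn. By Step 1, the final tuple $\mathbf z$ has $\mathcal E\le G/(4S^3)$. Put $x=X(\mathbf z)$, and for every $i$ test $(x,z_i)$ and $(x,v)$. If all tests pass, then
\[
\rho:=\|\nabla F(x)+x-v\|\le\sum_iw_i\|x-z_i\|\le S\mathcal E\le\frac G{4S^2}
\]
and
\[
G\le\rho+\Big(1+\sum_iw_i\Big)\|x-v\|\le\frac G4+S^2\|x-v\|.
\]
Thus $\|x-v\|\ge3G/(4S^2)\ge\rho$, and $x$ is acceptable.
\end{proof}

\begin{proof}[Proof of \ref{t:cu}]
We first check the output of a completed phase by the argument of \citet{ms}. Let $x^\star$ minimize $f$, with $\|x^\star\|\le R$. Put $\alpha_k=k/2$, $A_k=k(k+1)/4\ge\alpha_k^2$ and $g=\nabla F(x_k)$. Then $A_kv=A_{k-1}x_{k-1}+\alpha_km_{k-1}$. Squaring \eqref{eq:acc} gives $\ip g{x_k-v}\le-\|g\|^2/2$. By convexity,
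\begin{align*}
A_kF(x_k)-A_{k-1}F(x_{k-1})-\alpha_kF(x^\star)&\le A_k\ip g{x_k-v}+\alpha_k\ip g{m_{k-1}-x^\star}\\
&\le\tfrac12\|m_{k-1}-x^\star\|^2-\tfrac12\|m_k-x^\star\|^2.
\end{align*}
Summing gives $F(x_{2t})-F(x^\star)\le R^2/(2t^2)$, that is, $f(x_{2t})-\min f\le\eps/2$.

We now count queries. In phase $t$, the function $\phi_i$ is $(s_i/t)^2$-smooth. A witness against $i$ therefore requires $w_i<(s_i/t)^2$. Consequently, only indices with $s_i>t$ are doubled, each at most $O(\Lambda)$ times, and $w_i\le\max\{1,2s_i^2/t^2\}$ throughout. In particular,
\[
S\le2N+\frac2t\sum_is_i.
\]
At most $t+1$ distinct indices are doubled before the phase ends, so the phase makes $O(t\Lambda)$ calls to \textsc{Solve}. By Lemma \ref{lem:solve}, its expected cost is $O((Nt+\sum_is_i)\Lambda^4)$.

If $t\ge H+1$, at most $H$ indices have $s_i>t$, so the phase is completed. The last phase thus has $t\le2(H+1)$, and there are $O(\log N)$ phases. Summing their costs proves the claim.
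\end{proof}

\begin{proof}[Proof of \ref{t:cl}]
Let $L_{(k)}$ be the $k$-th largest constant. Fix $k$ and $m$ with $1\le m\le s_{(k)}/4$. Put $a=L_{(k)}/(5N)$ and $r=R/\sqrt m$. Let $\chi$ be the convex function with $\chi(0)=0$ and $\chi'(t)=a\min\{\max\{t,0\},r\}$. Set
\[
\omega(x)=\delta\sqrt{R^2+\|x\|^2},\qquad y_0=r,\qquad y_j=\ip{\theta_j}x,
\]
\[
\ell_0=mar\,\omega,\qquad\ell_j=\chi(y_{j-1}-y_j-\omega)\quad(1\le j\le m).
\]
If $x$ misses $\theta_{j-1}$ and $\theta_j$, the argument of $\chi$ is negative. So Lemma \ref{lem:hide} applies.

\emph{Convexity and smoothness.} The function $(t,w)\mapsto arw+\chi(t-w)$ is convex and nondecreasing in $w$. Since $\omega$ is convex, so is $ar\omega+\ell_j$. A loss owns at most $m$ links, so every $f_i$ is convex.

The map $x\mapsto(y_{j-1}-y_j-\omega)_{j\le m}$ is $(2+\delta\sqrt m)$-Lipschitz, and $\omega$ is $(\delta/R)$-smooth. Thus $f_i/N$ has smoothness constant at most $a(2+\delta\sqrt m)^2+2mar\delta/R$ if $i$ owns a link, and at most $mar\delta/R$ otherwise. For small $\delta$, chosen independently of $d$, the owners are therefore $L_{(k)}$-smooth and all other losses are $L_{(N)}$-smooth. If there are at most $k$ distinct owners, \ref{c:sm} holds for a permutation of the given list.

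\emph{Minimizer and error.} We have $f\ge N\ell_0$, with equality at the point $r\sum_j\theta_j$, which has norm $R$. Since $\ell_0$ increases strictly and without bound in $\|x\|$, the function $f$ has a minimizer of norm at most $R$. Moreover, $\min f\le\eps/2$ for small $\delta$.

If $x$ misses $\theta_m$, the arguments of the $m$ links sum to at least $r-2m\omega(x)$. Using Jensen's inequality, $0\le\chi'\le ar$ and $N\ge2$, we obtain
\[
f(x)\ge Nmar\,\omega(x)+m\chi\Big(\frac rm-2\omega(x)\Big)\ge m\chi\Big(\frac rm\Big)=\frac{\eps s_{(k)}^2}{10m^2}\ge1.6\,\eps.
\]
Hence $x$ is not an $\eps$-minimizer.

\emph{Choice of owners.} First take $k=m=\max\{1,\lfloor H/4\rfloor\}\ge(1+H)/8$. Then $s_{(k)}\ge4m$, by the definition of $H$ or by $s_{(1)}\ge4$. Draw the owners from all $N$ indices without replacement. Lemma \ref{lem:hide} with $n=N/2$ gives the lower bound $N(1+H)/256$.

Next let $k$ maximize $ks_{(k)}$, so that $ks_{(k)}\ge\sum_is_i/(1+\log N)$. If $s_{(k)}<4$, then $ks_{(k)}<4N$ and the first bound suffices. Otherwise take $m=\lfloor s_{(k)}/4\rfloor$ and draw the owners independently and uniformly from $\{1,\dots,k\}$. Lemma \ref{lem:hide} with $n=k$ gives the lower bound $ks_{(k)}/128$. The larger of the two bounds proves the claim.
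\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cvx}]
Let $H_*=(N^{1-\p}\kappa^{\p})^{1/(1+2\p)}$, so that the last term in the corollary is $NH_*$. Condition \ref{c:mom} is equivalent to $\sum_is_i^{2\p}\le H_*^{1+2\p}$, which gives $H\le H_*$. It also gives $\sum_is_i^2\le\kappa$, and hence $\sum_is_i\le\sqrt{N\kappa}$. The upper bound now follows from \ref{t:cu}.

We prove the lower bound term by term. In the instance \eqref{eq:quad} with $\varrho=R$, a point that misses $\theta_1$ has error at least $3\kappa\eps/8>\eps$. This gives $\Omega(N)$.

If $\kappa\ge16N$, then \ref{t:cl} with all $L_i=L$ gives $\Omega(\sqrt{N\kappa}/\log N)$. Otherwise $\sqrt{N\kappa}\le4N$.

For the last term we may assume $H_*\ge4$ and $\kappa\le N^3$, since otherwise $NH_*\le4N+\sqrt{N\kappa}$. Then $H_*\le N$. Let $m=\lfloor H_*/2\rfloor$. Give $m$ losses the constant $L(N/(2m))^{1/\p}$ and the others the constant $L/2$. Condition \ref{c:mom} holds, and $s_{(m)}\ge H_*\ge\max\{4,m\}$. Thus $H\ge m$, and \ref{t:cl} gives $\Omega(NH_*)$.
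\end{proof}
\end{document}
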